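\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Stochastic-Adversarial Erasure Channels: Capacity When the Receiver Chooses When to Speak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice transmits to Bob over a binary erasure channel BEC($q$) while an online adversary (Calvin), who snoops on Bob's reception, erases up to a fraction $p$ of the input. Suresh, Ruzomberka and Love showed that the capacity is $(1-q)(1-2p)^+$ without transmitter feedback and $(1-q)(1-p)$ with feedback after every symbol. We ask what happens when Bob may speak only a fixed number $r$ of times, but chooses those times as he listens. His reports are noiseless, instantaneous and overheard by Calvin. With private randomness and vanishing error probability, we prove that the capacity is exactly $(1-q)\big(1-p/(1-2^{-2^r})\big)^+$. The gap to the full-feedback capacity is thus doubly exponentially small in $r$. We also determine the capacity when the $r$ times are fixed in advance, where the gap is of order $1/r$, and when Alice sees every output after a delay proportional to the blocklength.
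\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless channel unchanged, but it can be valuable against an adversary. A clean example was given by Suresh, Ruzomberka and Love \cite{SRL}. In their model, an \textit{online} adversary Calvin erases up to $pn$ of Alice's $n$ bits as he sees them, the remaining bits cross a BEC($q$), and Calvin learns what Bob receives through \textit{feedback snooping}. Building on the results of \cite{BS,CJL} for $q=0$, they found the open-loop and closed-loop capacities to be
\begin{equation}\label{eq:ends}
(1-q)(1-2p)^+ \quad\text{and}\quad (1-q)(1-p),
\end{equation}
where $a^+=\max\{a,0\}$. They also observed that Calvin's open-loop attack needs Bob's reception only once, at a moment of his choice.

That observation suggests a question about the other side. \textit{What is a single report worth to Alice, if Bob chooses its moment? What are $r$ such reports worth?} The setting is that of a receiver for whom turning on a transmitter is the expensive step. To our knowledge it has not been studied, even for $q=0$ and vanishing rate.

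The closest work is that of Braverman, Efremenko, Kol, Saxena and Zhang \cite{BEKSZ}, in which the sender may obtain feedback $r$ times. They showed that the supremum of the correctable fractions of adversarial erasures is $5/7$ for $r=1$ and $1-\frac{7}{12(r+1)}$ for $r\ge2$. Our problem departs from theirs in two respects.
\begin{itemize}
\item \textbf{Bob controls the timing.} He can save a report until his uncertainty is small. He can also use one to interrupt an attack just before it pays off, and a converse must survive this.
\item \textbf{We seek the whole capacity curve.} Against worst-case erasures, the best rate is unknown even for $r=0$. Against an online adversary we can find it for every $r$, with random erasures present as well.
\end{itemize}

We prove the following for noiseless feedback that Calvin overhears, and codes with private but no shared randomness.
\begin{itemize}
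\item With $r$ \textit{receiver-timed} reports, the capacity falls linearly from $1-q$ to zero at the cut-off $p=1-2^{-2^r}$ (Theorem~\ref{thm:rt}). For $q=0$, the same cut-off holds for zero-error codes against worst-case erasures (Corollary~\ref{cor:zero}).
\item With $r$ \textit{prescheduled} reports, the capacity is again linear, and its cut-off is the threshold of \cite{BEKSZ} (Theorem~\ref{thm:ps}).
\item With output feedback \textit{delayed} by $\Delta n$ symbols, the capacity is piecewise linear, with at most three pieces before it vanishes (Theorem~\ref{thm:delay}).
\end{itemize}
Table~\ref{tab} compares the first two results. Matching three receiver-timed reports takes $149$ prescheduled ones. For fixed $0<p<1$ and $q<1$, coming within $\epsilon$ of the closed-loop capacity takes $\log_2\log_2(1/\epsilon)+O(1)$ reports of the first kind and $\Theta(1/\epsilon)$ of the second.

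\begin{table}[t]
\centering
\caption{Cut-off $p^*$. The capacity is $(1-q)(1-p/p^*)^+$.}
\label{tab}
\begin{tabular}{l|cccc}
Number of reports & $0$ & $1$ & $2$ & $3$\\ \hline
Receiver-timed & $1/2$ & $3/4$ & $15/16$ & $255/256$\\
Prescheduled & $1/2$ & $5/7$ & $29/36$ & $41/48$
\end{tabular}
\end{table}

Several of our tools come from earlier work. Our attack extends the wait-and-push attacks of \cite{LJD,DJLS,BS,SRL}, and our code starts from the chunked stochastic code of \cite{CJL}. Gupta, Guruswami and Zhang \cite{GGZ} showed that $O(\log n)$ feedback bits at fixed times can handle any erasure fraction below one. We borrow their plan of list decoding and then sending an index, their short description of a list, and the use of Ramsey's theorem in a feedback converse. The constants $5/7$ and $7/12$, and the game on small lists behind them, are due to \cite{BEKSZ}. Limits on the number of feedback \textit{bits} are also studied in \cite{HKV,RJLP}, and general causal adversaries without feedback in \cite{ZJLS}. Our proofs use only Ramsey's theorem and standard concentration bounds.

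\section{Channel Models}

The forward channel is the BEC($q$)-ADV($p$)-FS of \cite{SRL}, with $p\in[0,1]$ and $q\in[0,1)$. At time $k=1,\dots,n$, Alice sends $x_k\in\{0,1\}$, and Calvin either erases it or \textit{passes} it. A passed bit is erased with probability $q$, independently of the past. Bob receives $y_k=\Lambda$ after either kind of erasure, and $y_k=x_k$ otherwise. Calvin may erase at most $pn$ bits. He may randomize, and at time $k$ he knows the code, $x_1,\dots,x_k$, $y_1,\dots,y_{k-1}$, and all feedback sent so far.

The message $U$ is uniform on a set $\cU$ of size $\lceil 2^{nR}\rceil$. Alice has private randomness $S$ and Bob has private randomness $B$, with $U,S,B$ independent. We consider three kinds of feedback. The parameters $r$ and $\Delta$ do not depend on $n$.
\begin{itemize}
\item \textbf{Receiver-timed.} After each $y_k$, Bob either stays silent or sends a \textit{report}, which is any finite binary string. His action is a function of $(y_1,\dots,y_k,B)$, and he never sends more than $r$ reports. Alice's bit $x_k$ is a function of $(U,S)$ and of the contents and times of the reports sent up to time $k-1$.
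\item \textbf{Prescheduled.} The same, except that reports can be sent only at $r$ times specified by the code.
\item \textbf{Delayed.} There are no reports, and $x_k$ is a function of $(U,S,y_1,\dots,y_{k-d})$, where $d=\lfloor\Delta n\rfloor+1$.
\end{itemize}
Bob decodes from $(y_1,\dots,y_n,B)$. The error probability $P_e$ is maximized over messages and over Calvin's strategies. A rate $R>0$ is achievable if there are codes with $P_e\to0$. The capacity is the supremum of the achievable rates, or zero if there are none. We denote it by $C^{\rm rt}_r(p,q)$, $C^{\rm ps}_r(p,q)$ and $C^{\rm del}_\Delta(p,q)$ in the three cases.

\textit{Notation and Definitions:} Alice's \textit{state} is $W=(U,S)$. The \textit{history} $H_k$ consists of the outputs and feedback up to time $k$. In each model, $x_k=e_k(W,H_{k-1})$ for a function $e_k$ known to Calvin. Among the first $t$ channel uses, $\pi_t$ is the number that Calvin passes and $\nu_t$ is the number that Bob receives unerased.

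A collection of bits is \textit{unanimous} if all are equal. For integers $2\le L\le M$, let
\[
f(M,L)=\frac{\binom{\lceil M/2\rceil}{L}+\binom{\lfloor M/2\rfloor}{L}}{\binom{M}{L}},
\]
and set $f(\infty,L)=2^{1-L}$ and $f(\infty,\infty)=0$. By convexity of $a\mapsto\binom aL$, for any $M$ bits,
\begin{equation}\label{eq:avg}
P(\text{a uniform $L$-subset is unanimous})\ge f(M,L),
\end{equation}
with equality when $\lfloor M/2\rfloor$ of the bits are ones. The equality case shows that $f$ is nonincreasing in $L$. Averaging \eqref{eq:avg} over independent fair bits gives $f(M,L)\le f(\infty,L)$. Clearly $f(M,L)\to f(\infty,L)$ as $M\to\infty$.

\section{Results for Receiver-Timed Feedback}

\subsection{Capacity}

\begin{theorem}\label{thm:rt}
For every integer $r\ge0$, $p\in[0,1]$ and $q\in[0,1)$,
\begin{equation}\label{eq:rt}
C^{\rm rt}_r(p,q)=(1-q)\left(1-\frac{p}{1-2^{-2^r}}\right)^{+}.
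\end{equation}
\end{theorem}

\begin{rem}
The case $r=0$ and the limit $r\to\infty$ give the two expressions in \eqref{eq:ends}. One report gives $(1-q)(1-4p/3)^+$. The converse allows reports of any length, whereas the code uses one report of $O(\log n)$ bits and $r-1$ acknowledgments when $r\geq1$.
\end{rem}

\begin{proof}
Write $\gamma=2^{-2^r}$.

\textbf{Converse:} Calvin does not know the future feedback, so he cannot aim at a fixed codeword. He simulates whole encoders instead, and keeps spare ones to give up when Bob speaks. The attack has two constant parameters: an integer $M\ge2$, and $\tau\in[0,1]$ with $(1-q)\tau<R$. Put $\ell=\lfloor\tau n\rfloor$. It also uses a \textit{size rule}, which specifies $L_k\in\{2,\dots,M\}$ for each $k>\ell$ as a function of $H_{k-1}$.
\begin{itemize}
\item \textbf{Wait and Clone:} Calvin passes the first $\ell$ bits. He then draws $W_2,\dots,W_M$ independently from the conditional law of $W$ given $H_\ell$. We call these, together with the true state $W_1=W$, the \textit{clones}.
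\item \textbf{Push and Shed:} At time $k>\ell$, clones $1,\dots,L_k$ are \textit{active}. Calvin passes $x_k$ if and only if the bits $e_k(W_i,H_{k-1})$ of the active clones are unanimous.
\end{itemize}
Calvin sees the bit of clone $1$ and can compute the others. The next lemma holds for all three kinds of feedback, and reduces the converse to a deterministic problem.

\begin{lemma}\label{lem:clone}
Suppose that for all fixed values of $H_\ell$, $B$, the clones, and the BEC noise after time $\ell$, some reordering of the clones makes the attack use at most $pn$ erasures. Then $P_e\ge \frac{1}{2\,M!}-o(1)$.
\end{lemma}
\begin{proof}
Given $(W,B)=(w,b)$, the probability of $H_\ell=h$ is a product of two factors. The factor for the outputs depends only on $(w,h)$, and the factor for the feedback depends only on $(b,h)$. Hence $W$ and $B$ are independent given $H_\ell$, and the clones are i.i.d.\ given $(H_\ell,B)$.

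Run the attack without a budget, and let $E$ be the event that it uses at most $pn$ erasures. By exchangeability, all $M!$ orderings stay within the budget with the same probability. One of them always does, so $P(E)\ge1/M!$.

Clones $1$ and $2$ are always active, so exchanging them changes neither $E$ nor $H_n$ nor Bob's estimate $\hat U$. If $U_i$ is the message of clone $i$, it follows that
\begin{align*}
2P(E,\hat U\ne U_1)&=P(E,\hat U\ne U_1)+P(E,\hat U\ne U_2)\\
&\ge P(E)-P(U_1=U_2).
\end{align*}
A feasible adversary follows the attack until his budget runs out, and on $E$ he produces the same run.

It remains to bound $P(U_1=U_2)$. Condition on $B$ and on the erasure pattern up to time $\ell$, which are independent of $U$. Then $H_\ell$ has at most $2^{\nu_\ell}$ possible values. Since $U_2$ is generated from $H_\ell$ alone, it equals $U$ with probability at most $2^{\nu_\ell}/|\cU|$. As $\nu_\ell/n\to(1-q)\tau<R$ in probability, $P(U_1=U_2)=o(1)$.
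\end{proof}

Taking $\tau=1$ shows that all three capacities are at most $1-q$. We may therefore assume $p>0$ in every converse below.

Let $R$ exceed the right side of \eqref{eq:rt}. Choose $\tau\in(0,1)$ and $\delta\in(0,\gamma)$ such that
\begin{equation}\label{eq:tau}
(1-q)\tau<R,\qquad (1-\gamma)(1-\tau)+2\delta<p.
\end{equation}
The size rule is $L_k=2^{r-i}+1$, where $i$ counts the reports sent at times $\ell+1,\dots,k-1$. We call the period in which $L_k=2^j+1$ \textit{stage $j$}. The stages occur in the order $r,r-1,\dots,0$, although the last ones may never be reached. Let $t_r=\ell$, and for $j<r$ let $t_j$ be the time of the report that opens stage $j$.

Fix the values listed in Lemma~\ref{lem:clone}. To specify an ordering it suffices to choose the active sets $A_r\supset\dots\supset A_0$, where $A_j\subseteq\{1,\dots,M\}$ has size $2^j+1$. The time $t_j$ and the run up to it depend only on $A_r,\dots,A_{j+1}$. We may therefore choose each $A_j$ at the start of its stage.

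At that moment each clone has a \textit{silent continuation}: the bits it would send at times $t_j+1,\dots,n$ if no further report came. Let $g_A(s)$ count the positions, among the first $s$, at which the silent continuations of the clones in $A$ are unanimous. If stage $j$ lasts $s$ steps, Calvin passes exactly $g_{A_j}(s)$ bits in it. The difficulty is that $s$ depends on $A_j$ through Bob's decisions. For the first stage, we find a set that is good for every $s$.

\begin{lemma}\label{lem:first}
If $M$ is large enough in terms of $r$ and $\delta$, then at the start of stage $r$ there is a set $A_r$ of size $2^r+1$ with $g_{A_r}(s)\ge\gamma s-2\delta n-1$ for all $0\le s\le n-\ell$.
\end{lemma}
\begin{proof}
Put $L=2^r+1$, so that $f(\infty,L)=\gamma$. Choose $M_0\ge L$ with $f(M_0,L)\ge\gamma-\delta$. By Ramsey's theorem, there is an $M$ such that every coloring of the $L$-subsets of $\{1,\dots,M\}$ with $\lceil1/\delta\rceil$ colors has an $M_0$-set whose $L$-subsets all share one color.

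Cut $(\ell,n]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta n+1$. We claim that some $L$-set is unanimous on at least a fraction $\gamma-\delta$ of every interval. If not, color each $L$-set by an interval on which it fails. Then all $L$-subsets of some $M_0$-set fail on the same interval, which contradicts \eqref{eq:avg} summed over that interval. For the set so obtained, counting only complete intervals gives
\[
g_{A_r}(s)\ge(\gamma-\delta)(s-\delta n-1)\ge\gamma s-2\delta n-1.\qedhere
\]
\end{proof}

In later stages there are too few clones for this argument. We choose a set that is good up to one deadline, placed so that an earlier report leaves enough time for the following stages. Define
\[
b_j=\binom{2^{j+1}+1}{2^j+1},\qquad \beta_j=b_0+\dots+b_j .
\]

\begin{lemma}\label{lem:later}
Suppose stage $j<r$ is reached with $N=n-t_j$ steps left. Then $A_j,\dots,A_0$ can be chosen so that Calvin passes at least $N/\beta_j$ of these bits. Moreover, $\beta_j\le2^{2^{j+1}}$.
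\end{lemma}
\begin{proof}
We use induction on $j$. Set the deadline $s_j=\lceil Nb_j/\beta_j\rceil\le N$. Since $f(2^{j+1}+1,2^j+1)=1/b_j$, inequality \eqref{eq:avg} gives a set $A_j\subset A_{j+1}$ with
\[
g_{A_j}(s_j)\ge s_j/b_j\ge N/\beta_j .
\]
If the stage lasts at least $s_j$ steps, we are done. This is always so for $j=0$, because Bob has no report left. Otherwise $j\ge1$, and a report ends the stage after $s<Nb_j/\beta_j$ steps. Then $N-s>N\beta_{j-1}/\beta_j$ steps remain, and by induction the later stages supply at least $(N-s)/\beta_{j-1}>N/\beta_j$ passes.

For the last claim, $\beta_0=3\le4$. For $j\ge1$, put $a=2^j\ge2$. The ratio $\binom{2a+1}{a+1}/4^a$ decreases in $a$ and equals $5/8$ at $a=2$. By induction, $\beta_j\le\frac58 4^a+2^a\le4^a$.
\end{proof}

Choose $A_r$ by Lemma~\ref{lem:first}, and let stage $r$ last $s$ steps. If $s<n-\ell$, then $r\ge1$ and Lemma~\ref{lem:later} supplies at least $(n-\ell-s)/\beta_{r-1}\ge\gamma(n-\ell-s)$ further passes. In either case Calvin erases at most
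\[
(1-\gamma)(n-\ell)+2\delta n+1
\]
bits. By \eqref{eq:tau}, this is less than $pn$ for large $n$. Lemma~\ref{lem:clone} now shows that $R$ is not achievable.

\textbf{Achievability:} We describe a code that will also serve in Section~\ref{sec:fixed}. Fix $\epsilon\in(0,1)$ and an integer $K$, and divide the block into $K$ chunks of length $m=n/K$. We assume that $K$ divides $n$; leaving fewer than $K$ symbols unused changes $R$ and $p$ by only $O(1/n)$. Put $L^*=\lceil4/\epsilon\rceil$ and $\theta=\epsilon/(L^*+2)$. The code specifies a key set $\cS$ and a word $c_j(u,s)\in\{0,1\}^m$ for each chunk $j$, message $u$ and key $s$. A word is \textit{consistent} with a received chunk if it matches every unerased symbol.
\begin{itemize}
\item \textbf{Encoder:} In a \textit{random} chunk, Alice draws a fresh uniform key $s_j$ and sends $c_j(u,s_j)$. In a \textit{splitting} chunk for a list $\cL$, the positions cycle through the subsets of $\cL$ of size $\lfloor|\cL|/2\rfloor$, and Alice sends $1$ when her message is in the current subset.
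\item \textbf{Decoder:} Let $j^*$ be the first $j$ with $\nu_{jm}\ge(R+\epsilon)n$, or $\infty$ if there is none. All chunks up to $j^*$ are random. The list $\cL_{j^*}$ consists of the messages that have a consistent word in each of these chunks. For $j>j^*$, Bob forms $\cL_j\subseteq\cL_{j-1}$. After a splitting chunk he keeps the messages whose words are consistent. After a random chunk he keeps those that have a word which is both consistent and \textit{balanced}.
\end{itemize}
Here $c_j(u,s)$ is balanced with respect to $\cL_{j-1}$ if the following holds. Take any nonempty set of other messages in $\cL_{j-1}$ and one chunk-$j$ word for each, and let $I$ be the set of positions where these words are unanimous. Then $c_j(u,s)$ agrees with them in at most $|I|/2+\theta m$ positions of $I$.

The test is there because Calvin may keep alive several false messages whose future words nearly coincide, at about the cost of keeping one. The true word is unlikely to take part in such a coincidence, so Bob can discard words that do. Rejecting a candidate because of its joint statistics with its rivals is in the spirit of \cite{CN}.

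Write $\lambda_j=|\cL_j|$, with $\lambda_j=\infty$ for $j<j^*$. The next lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
For large $n$, the keys and words can be chosen with the following property. Let the kind of each chunk $j>j^*$ be determined by the earlier outputs, a splitting chunk being for some $\cL_i$ with $j^*\le i<j$. For every message and every strategy of Calvin, with probability $1-2^{-\Omega(n)}$:
\begin{enumerate}
\item[(i)] every list contains the true message and has size at most $L^*$;
\item[(ii)] $|\nu_t-(1-q)\pi_t|\le\epsilon n$ for all $t\le n$;
\item[(iii)] if $j>j^*$ and $\lambda_j\ge2$, Calvin passes at most $(f(\lambda,\lambda_j)+\epsilon)m$ bits of chunk $j$, where $\lambda=\infty$ for a random chunk and $\lambda=\lambda_i$ for a chunk splitting $\cL_i$.
\end{enumerate}
If the procedure is abandoned at a chunk end determined by the outputs, then (ii) still holds, and (i) and (iii) hold for the completed chunks.
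\end{lemma}

From now on we work on the event of Lemma~\ref{lem:code}. Put $\sigma=R/(1-q)$ and $\epsilon'=2\epsilon/(1-q)$. By (ii) and the definition of $j^*$,
\begin{equation}\label{eq:start}
j^*\ge\sigma K,\qquad \pi_{jm}\le(\sigma+\epsilon')n\ \text{ for all } j<j^*.
\end{equation}

Let $R>0$ be below the right side of \eqref{eq:rt}. Then $\sigma<1$ and $\sigma+\gamma(1-\sigma)=1-p-2\eta$ for some $\eta>0$. Choose $\epsilon$ and $K$ with $\epsilon'+\epsilon+2/K\le\eta$. Alice sends random chunks. Let $t$ be the first chunk end at which $\lambda_j\le2^r$, or $t=n$ if there is none. Every chunk strictly between $j^*$ and $t/m$ has $\lambda_j\ge2^r+1$, and hence $f(\infty,\lambda_j)\le\gamma$. By (iii) and \eqref{eq:start},
\[
\frac{\pi_t}{n}\le\sigma+\epsilon'+\frac2K+(\gamma+\epsilon)(1-\sigma)\le1-p-\eta .
\]
Calvin's budget forces $\pi_n\ge(1-p)n$. Hence $t<n$, and by (ii) Bob receives at least $((1-q)\eta-2\epsilon)n$ unerased bits after time $t$. This exceeds $r$ for large $n$.

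If $r=0$, Bob already knows the message at time $t$. Otherwise he sends his first report then, describing the list as in \cite{GGZ}. Viewing messages as binary strings, he names a distinguishing coordinate for each pair in the list, and gives the values of each list member at these coordinates. This takes $O(\log n)$ bits and tells Alice her $r$-bit index in the list. She repeats each bit of the index until Bob acknowledges its arrival. The last bit needs no acknowledgment, so $r$ reports suffice, and Bob decodes correctly.
\end{proof}

\subsection{Worst-Case Erasures}

The cut-off in Theorem~\ref{thm:rt} does not depend on Calvin being online, so it can be compared directly with the thresholds of \cite{BEKSZ}.

\begin{corollary}\label{cor:zero}
Let $q=0$. Deterministic codes of positive asymptotic rate, which use $r$ receiver-timed reports and correct every pattern of at most $pn$ erasures, exist if and only if $p<1-2^{-2^r}$.
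\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:rt}. For sufficiency, choose $\delta>0$ with $\gamma+\delta<1-p$. By Hoeffding's inequality and a union bound, there is a code of positive rate in which any $2^r+1$ codewords are unanimous in at most $(\gamma+\delta)n$ positions. (This is the usual random code for list decoding from erasures; see \cite{Gur}.) As soon as Bob has more than $(\gamma+\delta)n$ unerased bits, his list has size at most $2^r$. For large $n$, at least $r$ more bits will arrive, and he finishes as above.
\end{proof}

\section{Results for Fixed Feedback Timing}\label{sec:fixed}

Suppose now that for $k>\ell$, the function $e_k$ depends on the history only through $H_{\varphi(k)}$, where $\varphi(k)<k$ is fixed in advance. Lemma~\ref{lem:clone} then has a simple sufficient condition.

\begin{lemma}\label{lem:fixed}
Let $L_0\ge\dots\ge L_n\ge2$ be fixed integers with $L_k=M$ for $k\le\ell$, and put $G=\sum_{k>\ell}f(L_{\varphi(k)},L_k)$. If $n-\ell-G\le pn$, then $P_e\ge\frac1{2\,M!}-o(1)$.
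\end{lemma}
\begin{proof}
Fix the values listed in Lemma~\ref{lem:clone}, order the clones uniformly at random, and regard all of them as active up to time $\ell$. The active sets up to time $\varphi(k)$ determine $H_{\varphi(k)}$, and hence every clone's bit at time $k$. Given these sets, the active set at time $k$ is a uniform $L_k$-subset of the one at time $\varphi(k)$. By \eqref{eq:avg}, the expected number of passes after time $\ell$ is at least $G$. Some ordering therefore gives at least $G$ passes.
\end{proof}

For achievability we need the inequalities behind the thresholds of \cite{BEKSZ}. Appendix~\ref{app:chain} gives a proof in our notation.

\begin{lemma}\label{lem:chain}
If $\infty=M_0\ge M_1\ge\dots\ge M_k\ge2$, then $\sum_{i=1}^{k}f(M_{i-1},M_i)\le 7/12$. If $k=2$, then also $4f(M_0,M_1)+3f(M_1,M_2)\le2$.
\end{lemma}

\subsection{Prescheduled Reports}

\begin{theorem}\label{thm:ps}
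Let $v_1=2/7$, and $v_r=\frac{7}{12(r+1)}$ for $r\ge2$. For every $r\ge1$, $p\in[0,1]$ and $q\in[0,1)$,
\[
C^{\rm ps}_r(p,q)=(1-q)\left(1-\frac{p}{1-v_r}\right)^+ .
\]
\end{theorem}
\begin{rem}
Here too the converse allows reports of any length. Longer reports therefore cannot make up for the loss of control over their timing.
\end{rem}

\begin{proof}
\textbf{Converse:} For $R$ above the stated value, choose $\tau\in(0,1)$ with $(1-q)\tau<R$ and $(1-v_r)(1-\tau)<p$. The report times cut $(\ell,n]$ into $r+1$ segments, possibly empty, with lengths $n_0,\dots,n_r$ summing to $N=n-\ell$. Take $\varphi(k)$ to be the last time before the segment containing $k$.

Fix $\delta>0$, and take $M\ge3$ so large that $f(M,2)\ge\frac12-\delta$ and $f(M,3)\ge\frac14-\delta$. Dropping to two clones at once gives $G\ge n_0/2-\delta n$. For $i<j$, dropping to three clones at the start of segment $i$ and to two at the start of segment $j$ gives $G\ge n_i/4+n_j/3-\delta n$, because $f(M,2)\ge f(3,2)=1/3$.

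For $r=1$ we have
\[
\frac17\cdot\frac{n_0}{2}+\frac67\left(\frac{n_0}4+\frac{n_1}3\right)=\frac27N .
\]
For $r\ge2$, use the two longest segments, of lengths $a\ge b$. In whichever order they occur,
\[
\frac{n_i}{4}+\frac{n_j}{3}\ge\frac7{12}\cdot\frac{3a+4b}{7}\ge\frac7{12}\cdot\frac{a+rb}{r+1}\ge v_rN .
\]
In both cases some size rule has $G\ge v_rN-\delta n$. For small $\delta$ and large $n$, Lemma~\ref{lem:fixed} applies.

\textbf{Achievability:} For $R>0$ below the stated value, $T=1-\sigma$ satisfies $\sigma+v_rT<1-p$. Let $(\omega_0,\omega_1)=(4/7,3/7)$ if $r=1$, and $\omega_0=\dots=\omega_r=1/(r+1)$ otherwise. For $0\le i\le r+1$, put
\[
j_i=\lceil K(\sigma+T(\omega_0+\dots+\omega_{i-1}))\rceil ,
\]
so that $j_{r+1}=K$. Bob reports after chunks $j_1,\dots,j_r$, describing his list if he has one. Alice splits the most recently reported list, and sends random chunks until there is one.

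Suppose that $\lambda_K\ge2$, which includes the case $j^*=\infty$. Put $M_0=\infty$ and $M_i=\lambda_{j_i}$ for $i\ge1$. By \eqref{eq:start}, $j^*\ge j_0$. In a chunk $j>j^*$ with $j_i<j\le j_{i+1}$, Calvin passes at most $(f(M_i,M_{i+1})+\epsilon)m$ bits, by (iii) and $\lambda_j\ge M_{i+1}$. There are at most $\omega_iTK+1$ such chunks. Hence
\[
\frac{\pi_n}{n}\le\sigma+T\sum_{i=0}^r\omega_if(M_i,M_{i+1})+\epsilon'+\epsilon+\frac{r+2}{K}.
\]
By Lemma~\ref{lem:chain}, the sum is at most $v_r$. For small $\epsilon$ and large $K$, this contradicts $\pi_n\ge(1-p)n$. So the final list consists of the true message alone.
\end{proof}

\subsection{Delayed Feedback}

\begin{theorem}\label{thm:delay}
For every $\Delta\in[0,1]$, $p\in[0,1]$ and $q\in[0,1)$, we have $C^{\rm del}_\Delta(p,q)=(1-q)(1-T_0)^+$, where
\[
T_0=\min\left\{2p,\ \frac{12p+5\Delta}{11},\ p+\frac{7\Delta}{12}\right\}.
\]
\end{theorem}
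\begin{rem}
For $0<p<1$, a small delay lowers the closed-loop capacity by exactly $\frac7{12}(1-q)\Delta$. For $0<p<1/2$, delayed feedback improves on the open-loop capacity if and only if $\Delta<2p$.
\end{rem}

\begin{proof}
For $T,\Delta\ge0$, define
\begin{align*}
V_\Delta(T)&=\tfrac12\min\{T,\Delta\}+\tfrac1{12}\min\{(T-\Delta)^+,\Delta\}\\
&=\min\left\{\tfrac T2,\ \tfrac{T+5\Delta}{12},\ \tfrac{7\Delta}{12}\right\}.
\end{align*}
The function $T-V_\Delta(T)$ is continuous and strictly increasing, and it equals $p$ at $T=T_0$.

\textbf{Converse:} For $R$ above the stated value, choose $\tau\in(0,1)$ with $(1-q)\tau<R$ and $T=1-\tau<T_0$. Here $\varphi(k)=(k-d)^+$. Put $N=n-\ell$ and $a=\min\{(N-d)^+,d\}$. Calvin keeps three clones for the first $a$ steps after time $\ell$, and two thereafter. The first $\min\{N,d\}$ steps have $L_{\varphi(k)}=M$, and the next $a$ steps have $L_{\varphi(k)}=3$. Therefore
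\[
G\ge af(M,3)+(\min\{N,d\}-a)f(M,2)+a/3 .
\]
For any $\delta>0$ and large enough $M$, this is at least $nV_\Delta(T)-\delta n-O(1)$. Since $T-V_\Delta(T)<p$, Lemma~\ref{lem:fixed} applies.

\textbf{Achievability:} For $R>0$ below the stated value, $T=1-\sigma$ exceeds $T_0$, so $\sigma+V_\Delta(T)<1-p$. Put $D=\lceil\Delta K\rceil+1$. At the start of chunk $j$, Alice knows the outputs of the first $j-D$ chunks. She splits $\cL_{j-D}$ if $j-D\ge j^*$, and sends a random chunk otherwise.

By \eqref{eq:start} and Calvin's budget, $j^*$ is finite when $\epsilon$ is small. Suppose that $\lambda_K\ge2$. Group the $Q=K-j^*\le TK$ chunks after $j^*$ by their residues modulo $D$. Within one class, the terms $f(\lambda_{j-D},\lambda_j)$ form a sum as in Lemma~\ref{lem:chain}, once the very first argument is raised to $\infty$. Raising it cannot decrease the sum. Each class thus contributes at most $7/12$, and at most $1/2$ if it has a single member. There are $\min\{Q,D\}$ nonempty classes, and $\min\{(Q-D)^+,D\}$ of them have more than one member. Hence
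\[
\sum_{j>j^*}f(\lambda_{j-D},\lambda_j)\le V_D(Q)\le KV_\Delta(T)+2 .
\]
With (iii) and \eqref{eq:start}, this gives
\[
\pi_n/n\le\sigma+V_\Delta(T)+\epsilon'+\epsilon+3/K .
\]
The right side is below $1-p$ for small $\epsilon$ and large $K$, a contradiction. So $\lambda_K=1$ and Bob decodes correctly.
\end{proof}

\section{Conclusion}
We determined the capacity of the BEC with a snooping online eraser under three restrictions on noiseless transmitter feedback. When Bob chooses the times, each report doubles the size of the list he can resolve, and the converse shows that no other use of the reports gives a higher rate. Our results concern erasures only. We leave open the value of receiver-timed reports against bit-flips, and the capacity when reports are both few and delayed.

\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\textbf{Random Code Distribution:} Let $|\cS|=\lceil2^{\kappa n}\rceil$, where $\kappa>0$ is small in terms of $\epsilon$, $K$ and $q$. Draw all words $c_j(u,s)$ independently and uniformly. We first establish two properties that hold with high probability over this draw.

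\textbf{List Decoding:} Fix a word in $\{0,1,\Lambda\}^n$ with at least $(R+\epsilon)n$ unerased symbols. A given message has a consistent word in every chunk with probability at most $|\cS|^K2^{-(R+\epsilon)n}$, independently across messages. If $K\kappa<\epsilon/2$ and $n$ is large, the probability that more than $L^*$ messages do so is at most
\[
\left(|\cU|\,|\cS|^K2^{-(R+\epsilon)n}\right)^{L^*+1}\le2^{-\epsilon nL^*/2}\le4^{-n}.
\]
A union bound covers all $3^n$ received words. Padding the first $j^*$ received chunks with erasures then gives $|\cL_{j^*}|\le L^*$.

\textbf{Few Unbalanced Keys:} Fix a chunk $j$, a list $\cL$ of size at most $L^*$, and $u\in\cL$. Condition on the words of all other messages. The definition of balance involves at most $(|\cS|+1)^{L^*}$ tests. By Hoeffding's inequality, $c_j(u,s)$ fails each test with probability at most $e^{-2\theta^2m}$. The words for different keys are independent, so the probability that at least $J$ keys are unbalanced is at most
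\[
\left(|\cS|(|\cS|+1)^{L^*}e^{-2\theta^2m}\right)^J\le e^{-\theta^2mJ}
\]
for small $\kappa$ and large $n$. There are $2^{O(n)}$ triples $(j,\cL,u)$. For a large enough constant $J$, with high probability every triple has fewer than $J$ unbalanced keys.

Fix a code with both properties. The remaining probabilities refer to the transmission.

\textbf{Survival of the True Message:} The true message lies in $\cL_{j^*}$ and survives every splitting chunk. In a random chunk $j>j^*$, the key $s_j$ is independent of $\cL_{j-1}$, so the transmitted word is unbalanced with probability at most $J/|\cS|$. That word is always consistent. A union bound over the chunks proves (i).

\textbf{Estimation Bounds:} Whatever Alice and Calvin do, $\nu_t-(1-q)\pi_t$ is a martingale with increments bounded by one. Azuma's inequality and a union bound over $t$ prove (ii).

\textbf{Calvin's Passes:} At the start of chunk $j>j^*$, the messages in $\cL_{j-1}$ have at most $L^*|\cS|$ possible words for that chunk, and these are determined by the past. Fix one such word $c$. Each time Calvin passes a bit that differs from the corresponding bit of $c$, the word $c$ becomes inconsistent unless the BEC erases that bit. So the probability that this occurs more than $\theta m$ times while $c$ stays consistent is at most $q^{\theta m}$. For small $\kappa$, the union bound $KL^*|\cS|q^{\theta m}$ is exponentially small. We may thus assume that every consistent word of a listed message differs from the transmitted chunk in at most $\theta m$ passed positions.

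For each of the $\lambda_j\ge2$ messages in $\cL_j$, select a word that caused Bob to keep it. In a random chunk these words are balanced. If the first $i$ of them are unanimous in $a_i$ positions, then $a_1=m$ and $a_{i+1}\le a_i/2+\theta m$. Hence
\[
a_{\lambda_j}\le(2^{1-\lambda_j}+2\theta)m .
\]
In a chunk splitting $\cL_i$, the selected words are unanimous in exactly a fraction $f(\lambda_i,\lambda_j)$ of each complete cycle, and an incomplete cycle has length at most $2^{L^*}$. In both cases, for large $n$, there are at most $(f(\lambda,\lambda_j)+2\theta)m$ unanimous positions.

At any other position, some selected word differs from the transmitted bit. Calvin passes at most $L^*\theta m$ such positions. Since $(L^*+2)\theta=\epsilon$, this proves (iii).

The estimates for chunk $j$ involve only the run up to the end of that chunk, and (ii) holds for any encoder. This gives the last sentence of the lemma. \hfill$\square$

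\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

From the definition, $f(M,2)=\frac12-\frac1{2M}$ for odd $M$, and $f(M,2)=\frac12-\frac1{2(M-1)}$ for even $M$. A triple of bits contains three unanimous pairs if it is unanimous, and exactly one otherwise. Hence, for $M\ge3$,
\begin{equation}\label{eq:f3}
f(M,3)=\frac{3f(M,2)-1}{2}\le\frac14-\frac{3}{4M}.
\end{equation}

Since $f(M,M)=0$, we may assume for the first claim that the sequence is strictly decreasing. The terms whose second argument is at least $M$ then sum to at most $\sum_{L\ge M}2^{1-L}=2^{2-M}$. If the last entry is at least $3$, the total is therefore at most $1/2$. Otherwise the sequence ends with $M,2$, and there are three cases.
\begin{itemize}
\item If $M=\infty$, the total is $1/2$.
\item If $4\le M<\infty$, the total is at most $f(M,2)+2^{2-M}$. This equals $7/12$ for $M=4$ and $21/40$ for $M=5$, and is at most $9/16$ for $M\ge6$.
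\item If $M=3$, the last term is $1/3$, and we must bound the others by $1/4$. Let $M'$ be the entry before $3$. If $M'=\infty$, they equal $1/4$. Otherwise they sum to at most $f(M',3)+2^{2-M'}$. For $M'=4$ this is $0+1/4$. For $M'\ge5$ it is at most $1/4$ by \eqref{eq:f3}, since $2^{2-M'}\le3/(4M')$.
\end{itemize}

For the second claim, the left side is $2+0$ if $M_1=2$, at most $1+1$ if $M_1=3$, and at most $\frac12+\frac32$ if $4\le M_1\le\infty$. \hfill$\square$

\end{document}
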